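# Artificial Prediction Markets with Price-Dependent Bets Maximize the Likelihood at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial prediction market estimates class probabilities by the equilibrium price of $M$ participants betting on $K$ outcomes, and it learns by settling their bets. Barbu and Lay proved that a small training step increases the likelihood when the bets ignore the price. For price-dependent bets they gave an approximate argument. This paper proves a global guarantee for all continuous non-increasing betting functions, including those of specialized participants, although the likelihood is implicit and need not be concave. Each participant stakes a small part of its budget and asks for a small margin on the price. Suppose the labels are generated by unknown budgets whose average total bet is at least $b$. After one pass over $N$ examples, the expected log-likelihood gap and $\chi^2$ error, weighted by the total bet, are at most $\varepsilon+\varepsilon^2/2$, where $\varepsilon=\sqrt{2(K-1)\ln M/(bN)}\le1$. For large markets, no estimator improves this rate or the leading constant of the $\chi^2$ bound. Without the margin, the error can stay bounded away from zero for every choice of step sizes. We also prove that the budgets converge almost surely to a global maximizer of the likelihood, and that batch training converges at rate $\ln M/T$ in $T$ steps.

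## 1. Introduction

In a prediction market, traders buy contracts on the outcomes of an event, and the prices serve as probability estimates. Barbu and Lay (2012) turned this mechanism into a supervised learning method. The participants are classifiers or features, each with a budget and a betting function. The equilibrium price is the prediction, and each training example moves money to the participants who bet on the right label.

The statistical justification of the method is their Theorem 5, which identifies the budget update with gradient ascent on the likelihood. It concerns *constant* betting functions, which do not look at the price. Its proof shows that a small enough batch step increases the likelihood unless the gradient vanishes, so it gives neither a global maximum nor a rate. For price-dependent betting, their Remark 6 omits part of the gradient and is stated as an approximation.

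Global results are known when every participant is an ordinary classifier that ignores the price. The market is then a linear mixture with a concave log-likelihood (Orseau et al., 2017; Dalalyan and Sebbar, 2018; Zhao, 2021; Compton et al., 2026). These results do not cover price-dependent betting, where the prediction solves a nonlinear system.

In this paper we treat all betting functions that are continuous and non-increasing in the price. We assume no Lipschitz condition and no lower bound on the probabilities. Section 2 introduces a margin between the price a participant pays and the price at which it evaluates its betting function. Section 3 contains the main result, Theorem 5. It bounds the distance to the global maximum of the likelihood when some budgets generate the labels, and it gives an oracle inequality for arbitrary distributions. The same section treats convergence of the budgets and batch training.

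Section 4 gives a matching lower bound that already holds for constant betting. Thus, in the worst case and to first order, large price-dependent markets are no harder to learn than constant ones. Section 5 shows that the margin cannot be dropped in general. For the linear and aggressive betting functions of Barbu and Lay it can be dropped, at some cost in the bound.

## 2. The Artificial Prediction Market with a Margin

### 2.1 Setup of the Market

We use the model of Barbu and Lay (2012). The classes are $1,\dots,K$, with $K\ge2$. Prices lie in the probability simplex $\Delta\subset\mathbb R^K$, and budgets lie in the probability simplex $\Delta_M\subset\mathbb R^M$.

On an instance $x$, participant $m$ spends the fraction $\phi_m^k(x,c_k)\ge0$ of its budget on contracts for class $k$ when their price is $c_k$. A contract pays $1$ if its class is the label. The *betting functions* $\phi_m^k$ are measurable in $x$ and continuous in $c_k\in[0,1]$, and $\sum_k\phi_m^k(x,c_k)\le1$ for $c\in\Delta$. For $z>1$ we put $\phi_m^k(x,z)=\phi_m^k(x,1)$. The following assumption is in force except in Theorem 6, which needs less.

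**Assumption 1.** Every $\phi_m^k(x,z)$ is non-increasing in $z$.

Let $h(x)\in\Delta$ be a classifier. The following examples from Barbu and Lay satisfy the assumption.

- *Constant betting:* $\phi^k$ does not depend on $z$, for instance $\phi^k=h^k(x)$.
- *Linear betting:* $\phi^k=(1-z)h^k(x)$.
- *Aggressive betting:* $\phi^k=h^k(x)$ for $z\le h^k(x)$, after which it falls linearly to zero over a short interval.
- *Specialized participants:* any of the above, multiplied by the indicator of a region of the instance space.

### 2.2 The Market Price Equations

For budgets $\beta$, the amount bet on class $k$ and the total bet are
$$\Phi_\beta^k(x,z)=\sum_m\beta_m\phi_m^k(x,z),\qquad B_\beta(x,c)=\sum_k\Phi_\beta^k(x,c_k).$$
An *equilibrium price* $c(\beta,x)\in\Delta$ is a solution of
$$\Phi_\beta^k(x,c_k)=c_kB_\beta(x,c),\qquad k=1,\dots,K.\tag{1}$$
We need a variant of the uniqueness theorem of Barbu and Lay. All proofs are in the Appendix.

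**Remark 1.** *The equations (1) have a solution. Under Assumption 1, a solution with positive total bet is the only solution.*

If there are several solutions, any measurable choice will do. We assume throughout that prices are computed exactly.

The logarithm of the price need not be concave in the budgets. For two-class linear betting, $c_1=\sqrt H/(\sqrt H+\sqrt{1-H})$ with $H=\sum_m\beta_mh_m^1(x)$, and $\ln c_1$ is strictly convex near $H=1$.

### 2.3 Training the Market with a Margin

Fix $\lambda>0$. For $c\in\Delta$ define
$$\eta=1-e^{-\lambda},\qquad q_k=\frac{\lambda c_k}{e^\lambda-1}+\frac\lambda2,\qquad \rho=\sum_kq_k=\frac{\lambda}{e^\lambda-1}+\frac{K\lambda}2.\tag{2}$$
We have $\lambda/(e^\lambda-1)\le1$, and $\lambda/(e^\lambda-1)+\lambda/2=(\lambda/2)\coth(\lambda/2)$ lies in $[1,1+\lambda^2/12]$. Therefore
$$c_k\le q_k\le c_k+\frac\lambda2,\qquad 0\le\rho-1\le\min\Big\{\frac{K\lambda}2,\ \frac{(K-1)\lambda}2+\frac{\lambda^2}{12}\Big\}.\tag{3}$$

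Each participant scales its stakes by $\eta$ and orders as if the price were $q_k$, but it pays only $c_k$. This is again an artificial prediction market, with betting functions $\eta\phi_m^k(x,q_k)$. Its price equations are
$$\Phi_\beta^k(x,q_k)=c_kB_\beta(x,q),\qquad k=1,\dots,K.\tag{4}$$
Its *forecast* is $\hat c(\beta,x)=q/\rho\in\Delta$, which is the price mixed with a small multiple of the uniform distribution.

> **Algorithm 1: Market Training with a Margin**
>
> Start from $\beta^1=(1/M,\dots,1/M)$. For the $t$-th example $(x,y)$:
>
> 1. Solve (4) for $c$ with the budgets $\beta^t$.
> 2. If $c_y=0$, keep the budgets. Otherwise set
> $$\beta_m^{t+1}=\beta_m^t\Big[1+\eta\Big(\frac{\phi_m^y(x,q_y)}{c_y}-\sum_k\phi_m^k(x,q_k)\Big)\Big].\tag{5}$$

By (3) and Assumption 1, $\sum_k\phi_m^k(x,q_k)\le1$, so the budgets stay positive. By (4), their sum stays $1$. The gradient updates of Barbu and Lay also divide the step by the total bet, whereas (5) is the plain settlement of the contracts.

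The form of $q$ is chosen to give the following inequality, where $\mathrm{KL}$ is the Kullback–Leibler divergence.

**Lemma 2 (Budget Growth).** *For every example $(x,y)$ and every $u\in\Delta_M$,*
$$\mathrm{KL}(u\|\beta^t)-\mathrm{KL}(u\|\beta^{t+1})\ge\lambda\Big(\frac{\Phi_u^y(x,q_y)}{q_y}-B_u(x,q)\Big).\tag{6}$$

The forecast stays close to the price of the original market. Write $\chi^2(p\|f)=\sum_kp_k^2/f_k-1$.

**Remark 3.** *If the equilibrium price $c(\beta,x)$ has positive total bet, then $\chi^2(c(\beta,x)\|\hat c(\beta,x))\le\rho-1$.*

## 3. Prediction Markets and Maximum Likelihood

### 3.1 The Likelihood Gap

Let $P$ be a distribution of $(x,y)$, with class probabilities $p(x)\in\Delta$. The log-likelihood of a predictor $f$ is $L(f)=\mathbb E\ln f_y(x)$. When $P$ is the empirical distribution of a training set, this is the likelihood of Barbu and Lay. On arbitrary data, gradient ascent need not come near its maximum.

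**Remark 4.** *For every $C>0$ there are a constant market with two participants and a training set of ten examples for which equal budgets are a strict local maximum of $L$, more than $C$ below its supremum.*

For $u\in\Delta_M$, consider what the participants would buy if the price were the true probability. Their total bet and its division among the classes are
$$w_u(x)=B_u(x,p(x)),\qquad \pi_u^k(x)=\frac{\Phi_u^k(x,p_k(x))}{w_u(x)},$$
with $\pi_u=p$ where $w_u=0$. We say that $u$ *generates* $P$ if, for almost every $x$, $p(x)$ solves (1) for the budgets $u$ and $w_u(x)>0$. The predictor $\pi_u$ is the equilibrium price of $u$ in two cases:

1. The betting functions are arbitrary and $u$ generates $P$. Then $\pi_u=p$, so $u$ is a global maximizer of the likelihood.
2. The betting functions are constant, and $P$ and $u$ are arbitrary.

For $\mathbb Ew_u>0$ we define
$$R_u(f)=\frac{\mathbb E\big[w_u(x)\ln(\pi_u^y(x)/f_y(x))\big]}{\mathbb Ew_u},\qquad R_u^\chi(f)=\frac{\mathbb E\big[w_u(x)(\pi_u^y(x)/f_y(x)-1)\big]}{\mathbb Ew_u}.$$
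We always have $R_u\le R_u^\chi$. If $w_u$ is constant, then $R_u(f)=L(\pi_u)-L(f)$. If $u$ generates $P$, then $R_u$ and $R_u^\chi$ are the averages of $\mathrm{KL}(p\|f)$ and $\chi^2(p\|f)$, with each instance weighted by its total bet.

### 3.2 Incremental Training

**Theorem 5 (ML for Price-Dependent Markets).** *Run Algorithm 1 on $N$ independent examples from any distribution $P$, and let $\bar c(x)=\frac1N\sum_{t=1}^N\hat c(\beta^t,x)$. For every $u\in\Delta_M$ with $\mathbb Ew_u>0$,*
$$\mathbb ER_u(\bar c)\le\mathbb ER_u^\chi(\bar c)\le\frac{\rho\,\mathrm{KL}(u\|\beta^1)}{\lambda N\,\mathbb Ew_u}+\rho-1.\tag{7}$$
*In particular, let $b\in(0,1]$ and $D>0$, suppose that*
$$\varepsilon=\sqrt{\frac{2(K-1)D}{bN}}\le1,$$
*and take $\lambda=\varepsilon/(K-1)$. Then for every $u$ with $\mathbb Ew_u\ge b$ and $\mathrm{KL}(u\|\beta^1)\le D$,*
$$\mathbb ER_u(\bar c)\le\mathbb ER_u^\chi(\bar c)\le\varepsilon+\frac{\varepsilon^2}2.\tag{8}$$
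*The same bounds hold for the single forecast $\hat c(\beta^\tau,\cdot)$, where $\tau$ is uniform on $\{1,\dots,N\}$.*

With $D=\ln M$, the divergence condition holds for every $u$. The weights can be removed when the total bet is bounded below. If $u$ generates $P$ and $w_u\ge b_0$ almost surely, tune the algorithm with $b=1$ and $D=\ln M$. Multiplying (7) by $\mathbb Ew_u\le1$ gives
$$\max_\beta L(c(\beta,\cdot))-\mathbb EL(\bar c)\le\frac1{b_0}\Big(\sqrt{\frac{2(K-1)\ln M}{N}}+\frac{(K-1)\ln M}N\Big).$$

The proof does not differentiate the price. It uses the inequality
$$\big(\phi(q)-\phi(p)\big)\Big(\frac pq-1\Big)\ge0,\qquad p\ge0,\ q>0,\tag{9}$$
which holds for every non-increasing $\phi$. A participant buys more of a contract when it is underpriced and less when it is overpriced, so reacting to the price can only raise its expected profit. Learning, however, depends on the logarithm of the budget, which can fall on average even when the expected profit is positive. The margin covers this difference: in (6), the same number $q_y$ appears in the betting function and in the denominator, so (9) applies.

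### 3.3 Convergence of the Budgets

With a decreasing margin, no averaging is needed in the limit. Here Assumption 1 can be replaced by the weaker monotonicity condition in the uniqueness theorem of Barbu and Lay:
$$\frac{\phi_m^k(x,z')}{z'}\le\frac{\phi_m^k(x,z)}z\quad\text{for }0<z<z',\ \text{strictly if }\phi_m^k(x,z)>0.\tag{10}$$

**Theorem 6 (Global Convergence).** *Assume (10). Let the examples be drawn independently from a distribution $P$ that is generated by some budgets and has $p(x)\in(0,1)^K$ almost surely. Run Algorithm 1 with deterministic margins $\lambda_t\le2/K$ such that $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$. If Assumption 1 fails, first halve all betting functions, which changes no price. Then $\beta^t$ converges almost surely to budgets that generate $P$ and hence maximize the likelihood globally.*

This conclusion involves no weights, and the maximizer need not be unique.

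### 3.4 Batch Training

When all examples are settled together, no margin is needed. For $\eta\in(0,1)$ and $c^t=c(\beta^t,x)$, the batch update is
$$\beta_m^{t+1}=\beta_m^t\Big(1+\eta\,\mathbb E\Big[\frac{\phi_m^y(x,c_y^t)}{c_y^t}-\sum_k\phi_m^k(x,c_k^t)\Big]\Big).\tag{11}$$

**Theorem 7 (Batch ML).** *Suppose that $\sum_m\phi_m^y(x,0)>0$ almost surely under $P$, and start (11) from equal budgets. For every $T\ge1$ and every $u$ with $\mathbb Ew_u>0$,*
$$\frac1T\sum_{t=1}^TR_u(c^t)\le\frac{\ln M}{\eta T\,\mathbb Ew_u}.$$

## 4. Optimality of the Rate

An estimator is any rule, possibly randomized, that maps $N$ independent examples to a predictor. It knows the betting functions and has no computational limits.

**Theorem 8 (Lower Bound).** *Let $N,M,K,b,D$ vary along a sequence on which*
$$D_*=\min\Big\{D,\ \ln M-\tfrac12\ln\frac{KN}b\Big\}\to\infty,\qquad\varepsilon_*=\sqrt{\frac{2(K-1)D_*}{bN}}\to0.$$
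*Call $u$ admissible if $\mathrm{KL}(u\|\beta^1)\le D$ and $w_u$ is a constant that is at least $b$. For each of the following statements, there are constant markets with $M$ participants and $K$ classes in which it holds for every estimator $f$.*

*(a) With suprema over admissible $u$ and distributions generated by $u$,*
$$\sup\mathbb ER_u^\chi(f)\ge(1-o(1))\varepsilon_*,\qquad\sup\mathbb ER_u(f)\ge(\tfrac12-o(1))\varepsilon_*.$$

*(b) With the supremum over admissible $u$ and all distributions,*
$$\sup\mathbb ER_u(f)\ge(1-o(1))\varepsilon_*.$$

So when $D_*/D\to1$, both bounds in (8) are asymptotically minimax, including the constant. For unrestricted budgets, $D=\ln M$, this is the case when $\ln(KN/b)=o(\ln M)$. The bounds remain optimal up to a constant factor when $M\ge(KN/b)^{1/2+\alpha}$ for a fixed $\alpha>0$.

## 5. Markets without a Margin

The *market without a margin* evaluates the betting functions at $c_k$ instead of $q_k$ in (4) and (5). When the total bet is always $1$, its update is exactly the incremental update of Barbu and Lay. This market does not satisfy Theorem 5.

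**Theorem 9 (Failure without a Margin).** *For every $N$ there is a two-class market with $M=32N$ participants and total bet identically $1$, and a distribution generated by one participant, with the following property. Train without a margin on $N$ independent examples, using any steps $\eta_t\in[0,1)$, which may depend on the earlier examples. With probability greater than $1/2$,*
$$L(p)-L(c(\beta^t,\cdot))\ge\frac1{25}\qquad\text{for all }t\le N+1.$$

On the same problem, Algorithm 1 has expected gap at most $(1+o(1))\sqrt{2\ln N/N}$. The failure comes from a participant who is right about the probabilities but stakes too much on very cheap contracts. The following condition excludes this:
$$\phi_m^k(x,0)-\phi_m^k(x,z)\le Cz.\tag{12}$$
Linear and aggressive betting, specialized or not, satisfy (12) with $C=1$. For aggressive betting, the left side is zero if $z\le h^k(x)$ and at most $h^k(x)<z$ otherwise, however steep the function is.

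**Theorem 10 (Linear and Aggressive Markets).** *Assume (12), train without a margin, and keep the forecast $q/\rho$. If $KD\le N$ and $\lambda=\sqrt{D/(KN)}$, then for every $u$ with $\mathbb Ew_u\ge b$ and $\mathrm{KL}(u\|\beta^1)\le D$,*
$$\mathbb ER_u^\chi(\bar c)\le\frac{2+C}b\sqrt{\frac{KD}N}.$$
*Under Assumption 1 and (12), Theorem 6 also holds for the market without a margin.*

## 6. Related Work

**Related work in Economics.** Relative entropy has long been used to study how markets move wealth to accurate traders (Blume and Easley, 1992). Bottazzi and Dindo (2014) analyze the local stability of this selection under price-dependent investment rules. Beygelzimer et al. (2012) show that a market of Kelly bettors competes with its best participant, and they also study fractional stakes. Badulina et al. (2024) prove convergence of market forecasts when some participant forecasts correctly. In Theorems 5 and 6, every participant may be wrong, and the truth may appear only as an equilibrium of many of them.

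**Related work in Machine Learning.** For $\phi_m=h_m$, the update (5) is the Soft-Bayes algorithm, a form of Prod (Cesa-Bianchi et al., 2007). Orseau et al. (2017) bound its regret against all mixtures by $2\sqrt{NM\ln M}+\ln M$, with refinements that depend on the number of experts that are ever best or on likelihood ratios. We use the same relative entropy potential. In this special case, summing (6) shows that the smoothed forecast has regret at most $\sqrt{2(K-1)N\ln M}+(K-1)\ln M$ on every sequence, under the tuning of Theorem 5.

For linear mixtures of densities, Dalalyan and Sebbar (2018) obtain the rate $\sqrt{\ln M/N}$ under boundedness assumptions. Compton et al. (2026) obtain the optimal rate of order $M/N$ for $N\ge M$ without such assumptions, which is the better rate for small $M$. The batch update for linear mixtures goes back at least to Cover (1984) and Csiszár and Tusnády (1984), and Zhao (2021) proves its rate $\ln M/T$. The proof of Theorem 7 combines their use of Jensen's inequality with (9).

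Weighting each example by the comparator's active mass comes from the work of Freund et al. (1997) on specialists. Vovk (2007) competes with the best single expert when advice depends continuously on the forecast. Using monotonicity in place of concavity is also the idea behind the GLM-tron of Kakade et al. (2011), which learns a linear function composed with a Lipschitz link. Our lower bound adapts the sparse priors of Donoho and Johnstone (1994), which place signals just below the detection threshold.

We know of no earlier finite-sample guarantee for learning the equilibrium of a market with general price-dependent bets.

## 7. Conclusion and Future Work

With a small margin, settling bets is a globally convergent learning rule for every market with continuous non-increasing betting functions whose budgets can generate the labels. For large markets its rate is minimax optimal.

Three questions remain open.

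1. If the bets depend on the price and no budgets generate the labels, Theorem 5 compares the market with $\pi_u$. We do not obtain a comparison with the best equilibrium price in that case.
2. If some budgets generate the labels, the minimax constant is determined for the $\chi^2$ error, but only within a factor of two for the log-likelihood gap.
3. For unrestricted budgets, the upper bound contains $\ln M$ where the lower bound contains $\ln M-\frac12\ln(KN/b)$. We make no claim of optimality for markets with about $\sqrt{KN/b}$ participants or fewer.

## Appendix: Proofs

We omit the argument $x$ when it is fixed.

**Proof of Remark 1.** The map $c\mapsto\big((c_k+\Phi_\beta^k(c_k))/(1+B_\beta(c))\big)_k$ is continuous from $\Delta$ to $\Delta$. By Brouwer's theorem it has a fixed point, which solves (1). This uses only continuity, so it also applies to (4).

Let $c\ne c'$ be solutions with total bets $B>0$ and $B'$. For some $k$ we have $c'_k<c_k$. Then $B'c'_k\ge Bc_k>Bc'_k$ by Assumption 1, so $B'>B$. For some $j$ we have $c'_j>c_j$. Then $B'c'_j\le Bc_j<Bc'_j$, so $B'<B$, a contradiction. ∎

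**Proof of Lemma 2.** Fix $m$, and write $a_k=\phi_m^k(q_k)$ and $s=\sum_ka_k\le1$. If $c_y>0$, the factor in (5) is the convex combination
$$(1-s)\cdot1+(s-a_y)\,e^{-\lambda}+a_y\,e^{-\lambda}\Big(1+\frac{e^\lambda-1}{c_y}\Big).$$
By concavity of the logarithm and the inequality $\ln(1+z)\ge(1/z+1/2)^{-1}$ for $z>0$,
$$\ln\frac{\beta_m^{t+1}}{\beta_m^t}\ge-\lambda s+a_y\ln\Big(1+\frac{e^\lambda-1}{c_y}\Big)\ge\lambda\Big(\frac{a_y}{q_y}-s\Big).\tag{13}$$
If $c_y=0$, the price equations and $\beta_m^t>0$ force $a_y=0$. The budget does not change, so the inequality between the two ends of (13) still holds. Multiply it by $u_m$ and sum over $m$. ∎

Apart from the price equations, this proof uses only that the bets $a_k$ are nonnegative with sum at most $1$.

**Proof of Remark 3.** Let $c'=c(\beta,x)$ have total bet $B'>0$, and let $c$ solve (4). By (1), (9), (4) and $c_k\le q_k$,
$$B'\Big(\sum_k\frac{c_k'^2}{q_k}-1\Big)=\sum_k\Phi_\beta^k(c'_k)\Big(\frac{c'_k}{q_k}-1\Big)\le\sum_k\Phi_\beta^k(q_k)\Big(\frac{c'_k}{q_k}-1\Big)=B_\beta(q)\Big(\sum_k\frac{c_kc'_k}{q_k}-1\Big)\le0.$$
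Hence $\sum_kc_k'^2/\hat c_k\le\rho$. ∎

**Proof of Remark 4.** Take $K=2$, give every example the label $1$, and let $\delta>0$ be small. On one example the two participants bet $(1,0)$ and $(0,1)$. On four examples they bet $(\delta,1-\delta)$ and $(\delta^2,0)$. The other five examples are obtained by exchanging the participants. With $z=\beta_1/\beta_2$,
$$10L=\ln\frac z{(1+z)^2}+8\ln\delta+4F(z)+4F(1/z),\qquad F(z)=\ln\frac{z+\delta}{z+\delta^2}\ge0.$$
As a function of $\ln z$ this is even, and its second derivative at $0$ tends to $-1/2$ as $\delta\to0$. So $z=1$ is a strict local maximum for small $\delta$, with $10L=8\ln\delta+O(1)$. Since $F(\delta^2)\ge\ln(1/(2\delta))$, at $z=\delta^2$ we have $10L\ge6\ln\delta-O(1)$. The difference tends to infinity as $\delta\to0$. ∎

**Proof of Theorem 5.** Condition on the earlier examples and on the instance $x$ of step $t$. This fixes $q$. By (9), the conditional mean of the bracket in (6) is
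$$\sum_k\Phi_u^k(q_k)\Big(\frac{p_k}{q_k}-1\Big)\ge\sum_k\Phi_u^k(p_k)\Big(\frac{p_k}{q_k}-1\Big)=\frac{w_u}\rho\Big(\sum_k\frac{p_k\pi_u^k}{\hat c_k}-\rho\Big).\tag{14}$$
All terms are bounded, because $q_k\ge\lambda/2$. The $t$-th example is independent of $\beta^t$, so taking expectations gives
$$\mathbb E\,\mathrm{KL}(u\|\beta^t)-\mathbb E\,\mathrm{KL}(u\|\beta^{t+1})\ge\frac{\lambda\,\mathbb Ew_u}\rho\Big(\mathbb ER_u^\chi(\hat c(\beta^t,\cdot))-(\rho-1)\Big).$$
Sum over $t\le N$ and use $\mathrm{KL}\ge0$. This proves (7) for $\hat c(\beta^\tau,\cdot)$. Since $R_u^\chi$ is convex in the predictor, (7) also holds for $\bar c$.

For $\lambda=\varepsilon/(K-1)$ we have $D/(\lambda bN)=\varepsilon/2$, and $\rho-1\le\varepsilon/2+\varepsilon^2/12$ by (3). The right side of (7) is therefore at most
$$\frac\varepsilon2+\Big(1+\frac\varepsilon2\Big)\Big(\frac\varepsilon2+\frac{\varepsilon^2}{12}\Big)=\varepsilon+\frac{\varepsilon^2}3+\frac{\varepsilon^3}{24}\le\varepsilon+\frac{\varepsilon^2}2.\qquad∎$$

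**Proof of Theorem 6.** By (10), $\phi_m^k(q_k)\le\rho\,\phi_m^k(q_k/\rho)$. Since $q/\rho\in\Delta$ and $\rho\le2$, the halved bets sum to at most $1$. So the budgets stay positive and Lemma 2 applies.

Let $u^*$ generate $P$. Let $U$ be the set of $u\in\Delta_M$ such that $\Phi_u^k(x,p_k(x))=p_k(x)w_u(x)$ for all $k$ and almost all $x$. It is the intersection of $\Delta_M$ with a linear subspace, hence a polytope, and it contains $u^*$.

For $u\in U$ put $\psi_k(z)=\Phi_u^k(z)/z$. This function is non-increasing, and $\psi_k(p_k)=w_u$. The conditional mean of the bracket in (6) at step $t$ is
$$\sum_k\psi_k(q_k)(p_k-q_k)=d_t^u(x)-(\rho_t-1)w_u,\qquad d_t^u(x)=\sum_k\big(\psi_k(q_k)-\psi_k(p_k)\big)(p_k-q_k)\ge0.$$
Let $\mathbb E_x$ denote the average over a new instance. Since $(\rho_t-1)w_u\le K\lambda_t/2$, the sequence
$$\mathrm{KL}(u\|\beta^t)+\sum_{s<t}\lambda_s\mathbb E_xd_s^u+\frac K2\sum_{s\ge t}\lambda_s^2$$
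is a nonnegative supermartingale, as in Robbins and Siegmund (1971). Thus, almost surely, $\mathrm{KL}(u\|\beta^t)$ has a finite limit and $\sum_t\lambda_t\mathbb E_xd_t^u<\infty$.

Fix a training sequence for which this holds for $u^*$ and for every vertex of $U$. The function $\mathrm{KL}(u\|\beta)-\sum_mu_m\ln u_m$ is linear in $u$. Hence $\mathrm{KL}(u\|\beta^t)$ converges for every $u\in U$.

Because $\sum_t\lambda_t=\infty$, we have $\mathbb E_xd_t^{u^*}\to0$ along a subsequence. Pass to a further subsequence on which $\beta^t\to\beta^\infty$ and $d_t^{u^*}(x)\to0$ for almost every $x$. By (10) and $w_{u^*}>0$, the $k$-th term of $d_t^{u^*}$ is positive for $q_k\ne p_k$ and grows as $q_k$ moves away from $p_k$. So $q\to p$ along the subsequence, and $c\to p$ by (3). Passing to the limit in (4) gives $\beta^\infty\in U$.

Now $\mathrm{KL}(\beta^\infty\|\beta^t)$ converges, and it tends to $0$ along the subsequence. By Pinsker's inequality, the whole sequence $\beta^t$ tends to $\beta^\infty$. Finally, $\mathrm{KL}(u^*\|\beta^t)$ is bounded, so $\beta_m^\infty>0$ whenever $u_m^*>0$. Hence $w_{\beta^\infty}>0$ almost surely, and $\beta^\infty$ generates $P$. No predictor has a larger likelihood than $p$. ∎

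**Proof of Theorem 7.** The budgets stay positive because $\eta<1$. So (1) and the hypothesis give $c_y^t>0$ almost surely. Also by (1), $\phi_m^y(c_y^t)/c_y^t\le1/\beta_m^t$, and the budgets sum to $1$.

Put $a_m^k=\phi_m^k(p_k)$ and $s_m=\sum_ka_m^k$. Condition on $x$ in (11). Apply (9) with $q=c_k^t$ when $p_k>0$, and use $\phi_m^k(c_k^t)\le\phi_m^k(0)$ when $p_k=0$. This gives
$$\frac{\beta_m^{t+1}}{\beta_m^t}\ge\mathbb E\Big[1-\eta s_m+\eta\frac{a_m^y}{c_y^t}\Big].\tag{15}$$
In particular $w_u\pi_u^y/c_y^t$ is integrable, so $R_u(c^t)\in[-\infty,\infty)$. We may assume that it is finite for all $t\le T$. Then $\pi_u^y>0$ almost surely.

For $u_m>0$ define
$$r_m=a_m^y/\pi_u^y,\qquad A_m=\mathbb E[1-\eta s_m+\eta r_m]>0,\qquad v_m=u_mA_m.$$
Since $\sum_mu_mr_m=\sum_mu_ms_m=w_u$, the numbers $v_m$ sum to $1$. They do not depend on $t$.

The right side of (15), divided by $A_m$, is an average of the values $1$ and $\pi_u^y/c_y^t$ with weights $(1-\eta s_m)/A_m$ and $\eta r_m/A_m$. Jensen's inequality gives
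$$\ln\frac{\beta_m^{t+1}}{\beta_m^t}\ge\ln A_m+\frac\eta{A_m}\mathbb E\Big[r_m\ln\frac{\pi_u^y}{c_y^t}\Big].$$
Multiply by $v_m$ and sum over $m$. Since $\sum_mv_m\ln A_m=\mathrm{KL}(v\|u)\ge0$, we obtain
$$\sum_mv_m\ln\frac{\beta_m^{t+1}}{\beta_m^t}\ge\eta\,(\mathbb Ew_u)\,R_u(c^t).$$
The left sides sum over $t\le T$ to at most $\ln M$. ∎

The lower bound uses the following form of the strong converse argument of Wolfowitz (1957).

**Lemma 11.** *Fix $a\in(0,1)$. Let the distributions $P_1,\dots,P_r$ have densities $1+Z_j$ with respect to a distribution $Q$, where $|Z_j|\le\delta$ and $N\,\mathbb E_QZ_j^2\le2a\ln r$. Draw $J$ uniformly and observe $N$ independent examples from $P_J$. As $r\to\infty$ and $\delta\to0$, the probability of guessing $J$ tends to $0$, uniformly over such families and over randomized guesses.*

**Proof.** Let $\Lambda_j$ be the log-likelihood ratio of the sample under $P_j$ and $Q$. For $|z|\le\delta$ we have
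$$(1+z)\ln(1+z)\le z+\frac{z^2}{2(1-\delta)},\qquad|\ln(1+z)|\le\frac{|z|}{1-\delta}.$$
Since $\mathbb E_QZ_j=0$, under $P_j$ the mean of $\Lambda_j$ is at most $a\ln r/(1-\delta)$ and its variance is $O(\ln r)$. Put $\tau=\frac{1+a}2\ln r$. By Chebyshev's inequality, $P_j^N(\Lambda_j>\tau)=O(1/\ln r)$. For any guess $\hat J$, the remaining probability of success is
$$\frac1r\sum_jP_j^N(\hat J=j,\ \Lambda_j\le\tau)\le\frac{e^\tau}r\sum_jQ^N(\hat J=j)=r^{-(1-a)/2}.\qquad∎$$

**Proof of Theorem 8.** Write $\varepsilon=\varepsilon_*$ and $\kappa=K-1$. Fix $\gamma\in(0,1/4)$ and put $a=1-\gamma$. We prove bounds whose constants tend to the stated ones as $\gamma\to0$. The theorem follows by letting $\gamma$ decrease slowly along the sequence.

*The market.* Let $\ell=\lceil\kappa/\varepsilon\rceil$ in part (a) and $\ell=\lceil\kappa/(\gamma^2\varepsilon)\rceil$ in part (b). Put
$$n=\lfloor\ell/b\rfloor,\qquad b'=\ell/n,\qquad r=\lfloor e^{D_*}/2\rfloor.$$
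Then $\ell\to\infty$, $b\le b'\le1$, $b'/b\to1$ and $\ln r\sim D_*$. Hence
$$Nb'\varepsilon^2/\kappa=(2+o(1))\ln r.\tag{16}$$
Also $n=O\big(\sqrt{KN/(bD_*)}\big)$, so eventually $nr\le M$.

An instance consists of a set $W\subset\{1,\dots,n\}$ of size $\ell$ and votes $z_{ij}\in\{1,\dots,K\}$ for $i\le n$, $j\le r$. Put $\xi_{ij}^k=K\mathbf 1\{z_{ij}=k\}-1$. A participant of type $(i,j)$ bets $\mathbf 1\{i\in W\}(1+a\xi_{ij}^k)/K$ on class $k$. Divide the $M$ participants among the types so that each type has at least $M/(2nr)$ of them.

For $J\in\{1,\dots,r\}^n$, let $u_J$ give mass $1/n$ to each type $(i,J_i)$, spread evenly over its participants. Every coordinate of $u_J$ is at most $2r/M$, so $\mathrm{KL}(u_J\|\beta^1)\le\ln(2r)\le D$. The total bet is always $b'$, so $u_J$ is admissible.

Under the reference distribution $P_0$, with expectation $\mathbb E_0$, let $W$, the votes and $y$ be independent and uniform. Write $\xi_{ij}=\xi_{ij}^y$. Given $(W,y)$, these variables are independent under $P_0$. They lie in $[-1,\kappa]$ and have mean $0$ and variance $\kappa$. The price of $u_J$ satisfies
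$$K\pi_{u_J}^y=1+aV_J,\qquad V_J=\frac1\ell\sum_{i\in W}\xi_{iJ_i}.$$

In each part we define distributions $P_J$, draw $J$ uniformly, and bound the average risk from below. Let $\omega_{ij}$ be the posterior probability that $J_i=j$ given the sample. We will show that
$$\max_i\ \mathbb E\sum_j\omega_{ij}^2\to0.\tag{17}$$
The expectation in (17) is the success probability of a guess of $J_i$ drawn from the posterior. So it suffices to apply Lemma 11 to $J_i$ with the other coordinates of $J$ fixed.

For the estimator $f$, write $g=Kf_y(x)$. Then $\mathbb E_0g=1$.

*Part (a).* Let $P_J$ have density $F=1+aV_J$ with respect to $P_0$. It is generated by $u_J$.

To prove (17), let $Q$ have density
$$F_-=1+\frac a\ell\sum_{i'\in W\setminus\{i\}}\xi_{i'J_{i'}}\ge\gamma.$$
Then $Z_j=\mathbf 1\{i\in W\}\,a\xi_{ij}/(\ell F_-)$, and $|Z_j|\le\varepsilon/\gamma\to0$. The identity $1/F_-=2-F_-+(F_--1)^2/F_-$ gives $\mathbb E_0[1/F_-\mid W,y]\le1+\varepsilon/\gamma$. Therefore
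$$N\,\mathbb E_QZ_j^2\le\frac{Nb'a^2\kappa}{\ell^2}\Big(1+\frac\varepsilon\gamma\Big)\le(2a^2+o(1))\ln r$$
by (16). Since $a^2<a$, Lemma 11 applies.

The two risks are
$$R_{u_J}^\chi(f)=\mathbb E_0\frac{(F-g)^2}g,\qquad R_{u_J}(f)=\mathbb E_0\Big[F\ln\frac Fg-F+g\Big].$$
Both integrands are nonnegative and decrease as $g$ moves toward $F$. Let $\tilde g$ be the projection of $g$ onto $[1-\gamma,1+\gamma]$. Where $|F-1|\le\gamma$, the first integrand is at least $(F-\tilde g)^2/(1+\gamma)$, and by Taylor's formula the second is at least half of this. Elsewhere, $(F-\tilde g)^2\le4(F-1)^4/\gamma^2$. Moreover,
$$\mathbb E_0(F-1)^4\le\frac{3\ell^2\kappa^2+\ell\kappa^3}{\ell^4}=O(\varepsilon^2).$$
It follows that
$$\min\{R_{u_J}^\chi(f),\,2R_{u_J}(f)\}\ge\frac{\mathbb E_0(F-\tilde g)^2-O(\varepsilon^2)}{1+\gamma}.\tag{18}$$

The average of the squared error over $J$ and the sample is smallest for the posterior mean $\bar F=1+\frac a\ell\sum_{i\in W}\sum_j\omega_{ij}\xi_{ij}$. So this average is at least
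$$\mathbb E_0(F-1)^2-\mathbb E\,\mathbb E_0(\bar F-1)^2=\frac{a^2\kappa}\ell\Big(1-\frac1n\sum_{i,j}\mathbb E\omega_{ij}^2\Big)=(a^2-o(1))\varepsilon.$$
Together with (18), this proves (a).

*Part (b).* Put $\theta=a\varepsilon/\kappa$, and let $P_J$ have density $\prod_{i\in W}(1+\theta\xi_{iJ_i})$ with respect to $P_0$. To prove (17), obtain $Q$ by deleting the $i$-th factor. Then $Z_j=\mathbf 1\{i\in W\}\theta\xi_{ij}$ and $|Z_j|\le\varepsilon$. By (16), $N\mathbb E_QZ_j^2=Nb'\theta^2\kappa=(2a^2+o(1))\ln r$, so Lemma 11 applies.

Under $P_J$ and given $(W,y)$, the variables $\xi_{iJ_i}$ with $i\in W$ are independent. Each has mean $\theta\kappa=a\varepsilon$ and second moment at most $\kappa+\theta\kappa^2\le2\kappa$. So $V_J$ has mean $a\varepsilon$ and second moment at most $\varepsilon^2+2\gamma^2\varepsilon$. For $z\ge-a$ we have $\ln(1+z)\ge z/(1+z)\ge z-z^2/\gamma$. Hence
$$\mathbb E_{P_J}\ln(K\pi_{u_J}^y)\ge(a^2-2\gamma-o(1))\varepsilon.\tag{19}$$

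The likelihood of the sample factorizes over $i$, so the coordinates of $J$ are independent under the posterior. Given the sample, a new example therefore has density
$$G=\prod_{i\in W}\Big(1+\theta\sum_j\omega_{ij}\xi_{ij}\Big)$$
with respect to $P_0$. Jensen's inequality gives $\mathbb E_0[G\ln(g/G)]\le\ln\mathbb E_0g=0$. Using $\ln(1+z)\le z$ on each factor of $G$, we get
$$\mathbb E_0[G\ln g]\le\mathbb E_0[G\ln G]\le b'\theta^2\kappa\sum_{i,j}\omega_{ij}^2.$$
By (17), the expectation of the right side is $o(\ell\theta^2\kappa)=o(\varepsilon)$. Subtracting this from (19) shows that the average of $R_{u_J}(f)$ is at least $(a^2-2\gamma-o(1))\varepsilon$. ∎

**Proof of Theorem 9.** Put $\delta=1/(2N)$. Let $x$ be uniform on $\{0,1\}$, with $p(0)=(\delta,1-\delta)$ and $p(1)=(3/4,1/4)$. Participants $2,\dots,M$ make the constant bets $(\delta/4,1-\delta/4)$ at $x=0$ and $(1/2,1/2)$ at $x=1$.

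Participant $1$ bets $(3/4,1/4)$ at $x=1$. At $x=0$ it uses $\phi^1(z)=g(z)$ and $\phi^2(z)=1-g(1-z)$, where $g=1$ on $[0,\delta/2]$, $g=\delta$ on $[\delta,1]$, and $g$ is linear in between. Assumption 1 holds, every participant's bets sum to $1$ on $\Delta$, and participant $1$ alone generates $P$.

Let $v_t=\beta_1^t$, so that $v_1=\delta/16$. Suppose that $v_t\le\delta/4$. At $x=0$, the price of class $1$ is then $v_t+(1-v_t)\delta/4\le\delta/2$, and participant $1$ bets only on class $1$. So the example $(x,y)=(0,2)$ multiplies $v_t$ by $1-\eta_t$. At $x=1$, the price of class $1$ is $1/2+v_t/4$, and either label multiplies $v_t$ by at most $1+\eta_t/2$.

With probability at least $1-N\delta/2=3/4$, the example $(0,1)$ never occurs. Given this event, the examples are still independent, and each has $x=0$ with probability $(1-\delta)/(2-\delta)\ge1/3$. The expected factor is then at most
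$$\tfrac13(1-\eta_t)+\tfrac23(1+\eta_t/2)=1.$$
So $v_t$, stopped when it first exceeds $\delta/4$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $\delta/4$ with conditional probability at most $1/4$.

Thus, with probability at least $9/16$, the price of class $1$ at $x=1$ is at most $17/32$ for all $t\le N+1$. By Pinsker's inequality, the likelihood gap is then at least $\frac12\cdot2\,(7/32)^2>1/25$. ∎

**Proof of Theorem 10.** Inequality (13) holds with $a_k=\phi_m^k(c_k)$. So the left side of (14) is replaced by $\sum_k\Phi_u^k(c_k)(p_k/q_k-1)$. Consider the product
$$\big(\Phi_u^k(c_k)-\Phi_u^k(p_k)\big)\Big(\frac{p_k}{q_k}-1\Big).$$
It is nonnegative unless $c_k<p_k<q_k$. In that case, the first factor lies in $[0,Cp_k]$ by (12), and the second is at least $-\lambda/(2q_k)$ by (3). The product is therefore always at least $-C\lambda/2$, and (14) holds with an additional term $-CK\lambda/2$ on the right. Summing as before gives
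$$\mathbb ER_u^\chi(\bar c)\le\frac\rho b\Big(\frac D{\lambda N}+\frac{CK\lambda}2\Big)+\rho-1.$$
Here $D/(\lambda N)=K\lambda=\sqrt{KD/N}\le1$ and $\rho-1\le K\lambda/2\le1/2$, which gives the stated bound.

For convergence, let $u$ belong to the set $U$ in the proof of Theorem 6. The right side of (14) then equals
$$w_u\sum_k\frac{(p_k-q_k)^2}{q_k}-(\rho-1)w_u.$$
Repeat that proof with $d_t^u=w_u\sum_k(p_k-q_k)^2/q_k$, with $(1+C)K/2$ in place of $K/2$ in the supermartingale, and with (1) in place of (4). ∎
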